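# Sharp lower bounds for expectile-based tail risk without regular variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Pareto-type tail models, replacing a high quantile by the expectile of the same level multiplies the Value at Risk and the Marginal Expected Shortfall (MES) by explicit constants, often smaller than one. We ask how small these ratios can remain when no tail model is assumed. For every integrable loss that is unbounded above, the upper limit of the Value at Risk ratio is at least 0.7569…, and a Pareto law attains this bound. For the MES, Pareto tails are not the worst case. Suppose that the market loss is also continuously distributed, and that the firm's quantile-based MES has a positive lower limit and is at most of the order of the market's Expected Shortfall. The best constant is then (√5−1)/2 if the firm's conditional mean loss is nonnegative in crises, and 1/2 without this sign condition. We also treat prescribed growth exponents, and expectile levels whose tail probability is a fixed fraction of that of the quantile.

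## 1 Introduction

Expectiles were introduced by Newey and Powell (1987) through asymmetric least squares. Let $Y$ be an integrable loss and put $\pi(x)=\mathbb E(Y-x)_+$. The expectile $\xi_\tau$ of order $\tau\in(1/2,1)$ is the solution of

$$\pi(\xi_\tau)=\frac{1-\tau}{2\tau-1}\,(\xi_\tau-\mathbb EY).\tag{1}$$

It is a coherent substitute for the quantile $q_\tau$, or Value at Risk (VaR). Daouia, Girard and Stupfler (2018), hereafter DGS, made the same substitution in the Marginal Expected Shortfall studied by Cai et al. (2015). With $X$ the loss of a firm and $Y$ that of the market, they compared

$$\mathrm{QMES}(\tau)=\mathbb E(X\mid Y>q_\tau)\quad\text{and}\quad \mathrm{XMES}(\tau)=\mathbb E(X\mid Y>\xi_\tau).$$

Their indirect estimators rest on two limits as $\tau\uparrow1$:

$$\frac{\xi_\tau}{q_\tau}\to(\gamma_Y^{-1}-1)^{-\gamma_Y},\qquad \frac{\mathrm{XMES}(\tau)}{\mathrm{QMES}(\tau)}\to(\gamma_Y^{-1}-1)^{-\gamma_X}.\tag{2}$$

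These are derived for regularly varying tails with indices $\gamma_X,\gamma_Y\in(0,1)$. The second also uses a tail dependence condition.

When $\gamma_Y<1/2$, passing to expectiles lowers both risk figures at every sufficiently high level. This permanent discount is limited: if $\gamma_X\le\gamma_Y$, neither limit in (2) can be smaller than $0.7569\ldots$. Is that limitation a property of expectiles or of the tail model? How large can a permanent discount be when the model is dropped?

Earlier asymptotic comparisons work inside a max-domain of attraction. The first limit in (2) comes from Bellini et al. (2014) and Bellini and Di Bernardino (2017), and is refined in Mao et al. (2015) and Daouia et al. (2020). Davison et al. (2023) extend the estimation of both measures to heavy-tailed time series, and Daouia et al. (2024) treat expectiles of short-tailed laws. The closest model-free results are the comparisons with Expected Shortfall in Bellini et al. (2014) and Tadese and Drapeau (2020), which give $\liminf\xi_\tau/q_\tau\ge1/2$. We know of no model-free comparison of XMES with QMES.

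The paper makes three contributions. First, for every integrable loss unbounded above, the Pareto constant $0.7569\ldots$ bounds the VaR ratio from below on geometric average over high levels. Second, we find the best constants for the MES ratio, under the conditions given in the abstract. For a firm with nonnegative conditional losses the constant is the reciprocal of the golden ratio, so the largest permanent discount rises from 24.3% to 38.2%. Third, for such a firm we determine the smallest possible limit of the MES ratio when QMES and the market quantile grow with given exponents $\gamma_X\in(0,1)$ and $\gamma_Y\in(0,1/2)$. It is always strictly below the value in (2).

Section 2 gives the basic relations. Sections 3 and 4 deal with the VaR and the MES, and Section 5 with the choice of the expectile level. All proofs are in the Appendix.

## 2 Basic properties

Throughout, $Y$ is integrable and unbounded above. Expectiles are often used at a higher level than the quantile they replace. We therefore fix $\lambda\in(0,1]$ and pair the quantile level $\alpha=1-e^{-s}$ with the expectile level $\tau=1-\lambda e^{-s}$. Equal levels correspond to $\lambda=1$. Write

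$$q(s)=q_\alpha,\qquad \xi(s)=\xi_\tau,\qquad R_V(s)=\frac{\xi_\tau}{q_\alpha},\qquad R_M(s)=\frac{\mathrm{XMES}(\tau)}{\mathrm{QMES}(\alpha)}.$$

In the model of DGS, (2) and regular variation give

$$R_V(s)\to\{\lambda(\gamma_Y^{-1}-1)\}^{-\gamma_Y},\qquad R_M(s)\to\{\lambda(\gamma_Y^{-1}-1)\}^{-\gamma_X}.\tag{3}$$

Outside that model, we use the same symbols for the *growth exponents*

$$\gamma_Y=\lim_{s\to\infty}s^{-1}\log q(s),\qquad \gamma_X=\lim_{s\to\infty}s^{-1}\log \mathrm{QMES}(1-e^{-s}).$$

Their existence is assumed only where stated. In the model, they equal the tail indices.

The Expected Shortfall and the *local index* of $Y$ are

$$\mathrm{ES}(s)=\int_0^\infty e^{-r}q(s+r)\,dr,\qquad g(s)=1-\frac{q(s)}{\mathrm{ES}(s)}.$$

Beyond some level $s_0$, which we enlarge when needed, $0<g<1$ and $(\log\mathrm{ES})'=g$ almost everywhere.

Since $\xi$ increases continuously and strictly to infinity, the equation $\xi(\theta(s))=q(s)$ defines a nondecreasing function $\theta$ on $[s_0,\infty)$. Finally, let $\zeta(t)>0$ solve $\pi(\zeta)=\lambda e^{-t}\zeta$, and put

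$$L(x)=\frac{\lambda}{\lambda+e^x},\qquad \Psi(x)=\int_x^\infty L=\log(1+\lambda e^{-x}).$$

**Proposition 1.**

*(i) The function $\log\zeta$ is nondecreasing and 1-Lipschitz, and $\xi(t)=\zeta(t+o(1))\sim\zeta(t)$.*

*(ii) For all $s>0$ and all $t$, $\ \zeta(t)\ge \mathrm{ES}(s)/(1+\lambda e^{s-t})$.*

*(iii) We have $g(s)\sim L(\theta(s)-s)$, and hence $\log\mathrm{ES}(T)\sim\int_{s_0}^TL(\theta(s)-s)\,ds$.*

*(iv) If $\gamma_Y\in(0,1)$ exists, then $\log\mathrm{ES}(T)\sim\gamma_YT$.*

Part (ii) is a form of the known bound by Expected Shortfall. Part (iii) restates the link between expectiles and Expected Shortfall used by Taylor (2008). When $g$ has a limit in $(0,1)$, it reduces to the level selection formula in Proposition 3 of DGS.

## 3 The expectile-based VaR

The logarithm of the first limit in (3) is $\psi(\gamma_Y)$, where

$$\psi(\gamma)=-\gamma\log\{\lambda(\gamma^{-1}-1)\},\qquad \psi''(\gamma)=\frac1{\gamma(1-\gamma)^2}\ge\frac{27}4 .$$

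Let $w>0$ solve $we^w=\lambda/e$. The function $\psi$ attains its minimum $-w$ at $\gamma_*=w/(1+w)$. Set

$$c_V=e^{-w}.$$

For $\lambda=1$, $\gamma_*=0.2178\ldots$ and $c_V=0.7569\ldots$.

We write $\langle f\rangle_T=T^{-1}\int_{s_0}^Tf(s)\,ds$ for averages over levels. We also need the population version of the Hill estimator,

$$H(s)=\int_0^\infty e^{-r}\log\frac{q(s+r)}{q(s)}\,dr.$$

**Theorem 1.** *Let $Y$ be integrable and unbounded above, and let $T\to\infty$.*

*(i) We have $\liminf\langle\log R_V\rangle_T\ge\log c_V$, and so $\limsup_{s\to\infty} R_V(s)\ge c_V$. The Pareto law with index $\gamma_*$ gives equality in both.*

*(ii) If $\gamma_Y\in(0,1)$ exists, then*

$$\langle\log R_V\rangle_T\ge\psi(\gamma_Y)+\tfrac12\langle(g-\gamma_Y)^2\rangle_T+o(1).$$

*(iii) If $\limsup_{s\to\infty} H(s)<1$, then*

$$\langle\log R_V\rangle_T=\langle\psi(g)\rangle_T+o(1)\le\langle\psi(H)\rangle_T-\tfrac{27}8\langle(H-g)^2\rangle_T+o(1).$$

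By (ii), Pareto tails give the largest average discount among all tails with the same growth exponent.

Parts (ii) and (iii) also give the sign of the error in the approximation $\xi\approx e^{\psi(\gamma)}q$, which underlies the indirect estimator of DGS. On asymptotic average over levels, inserting the growth exponent cannot overstate the expectile, and inserting the Hill functional of the current level cannot understate it. These statements concern population quantities and leave sampling error aside.

## 4 Marginal expected shortfall

### 4.1 Setting and objective

In this section $X$ is integrable and $Y$ has a continuous distribution function. We consider two conditions.

**(B)** $\liminf_{\alpha\uparrow1}\mathrm{QMES}(\alpha)>0$, and $\mathrm{QMES}(1-e^{-s})=O(\mathrm{ES}(s))$.

**(P)** For some $y$, $\ \mathbb E(X\mid Y)\ge0$ almost surely on $\{Y>y\}$.

Both hold if $Y$ is a sum of nonnegative losses and $X$ is a summand whose QMES stays away from zero.

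Neither half of (B) can be removed. Without the second half, (3) gives arbitrarily small limits as $\gamma_Y\downarrow0$. Without the first, one can take a Pareto variable $Y$ with index above $1/2$ and $X=Y^{-p}$ with $p$ large.

Under (B), the model of DGS forces $\lim R_M\ge c_V$. In view of Theorem 1, one might expect this bound to hold without the model. It does not.

### 4.2 Universal bounds

Let $c_M$ be the positive root of $\lambda c^2+c=1$, that is,

$$c_M=\frac{2}{1+\sqrt{1+4\lambda}}.$$

**Theorem 2.** *In the setting of Section 4.1, the following hold as $s\to\infty$.*

*(i) Under (B), $\limsup R_M(s)\ge1/(1+\lambda)$. Every $c\in(1/(1+\lambda),1)$ is the limit of $R_M$ for some pair satisfying (B) and $|X|\le Y$.*

*(ii) Under (B) and (P), $\limsup R_M(s)\ge c_M$. There is a pair satisfying (B) and $0\le X\le Y$, with all moments finite, for which $R_M(s)\to c_M$.*

*(iii) If $X=Y$, then $\limsup R_M(s)\ge c_V$. The Pareto law with index $\gamma_*$ gives equality.*

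At equal levels, the three best constants are therefore

$$\frac12\ <\ \frac{\sqrt5-1}2\ <\ 0.7569\ldots$$

A single firm can obtain a permanent discount that is out of reach for the market as a whole.

Informally, the extremal market in (ii) resembles a St Petersburg game. Its losses form narrow clusters of rapidly decreasing probability, each located about $1/c$ times further out than the last. The firm loses nothing on the lowest fraction $1-c$ of each cluster, and a fixed share of the market loss on the rest. When the expectile has just passed one cluster, its exceedance event contains all of the next. By (1), the quantile's exceedance event contains only the top fraction $(1/c-1)/\lambda$ of that cluster. Setting this fraction equal to $c$ gives $\lambda c^2+c=1$.

### 4.3 Prescribed growth exponents

Put $p(x)=\lambda x/(1+\lambda x)$. The limits in (3) are below one exactly when $\gamma_Y<p(1)$. For $\gamma_X\in(0,1)$, define

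$$\Phi(c)=\max_{1\le r\le1/\gamma_X}\Big\{p(c^r)+\int_1^rp(c^z)\,dz\Big\},\qquad 0\le c\le1.\tag{4}$$

This function increases continuously and strictly from $0$ to $p(1)/\gamma_X$. For $0<\gamma_Y<p(1)$, let $\underline c\in(0,1)$ be the solution of $\Phi(\underline c)=\gamma_Y/\gamma_X$.

**Theorem 3.** *Fix $\gamma_X\in(0,1)$ and $\gamma_Y\in(0,\lambda/(1+\lambda))$. In the setting of Section 4.1, consider all pairs that satisfy (P) and have these growth exponents.*

*(i) Every such pair has $\limsup R_M\ge\underline c$ and $\liminf R_M\le1$. For one of them, $R_M\to\underline c$.*

*(ii) If $\gamma_X\le(1+1/\lambda)\gamma_Y$, the set of possible limits of $R_M$ is exactly $[\underline c,1]$.*

*(iii) For some comonotone pair in this class, $R_M$ converges to a limit strictly below $\{\lambda(\gamma_Y^{-1}-1)\}^{-\gamma_X}$.*

For example, take $\lambda=1$ and $\gamma_X=\gamma_Y=1/3$. Formula (2) gives $0.794$, while the possible limits fill $[\underline c,1]$ with $\underline c\approx0.741$. Thus convergence of the MES ratio does not imply that its limit is given by (2).

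Comonotone pairs with continuous margins satisfy the tail dependence condition of DGS. Part (iii) therefore shows that this condition alone does not restore the Pareto bound. The example used there is a small log-periodic perturbation of a Pareto pair.

## 5 Extreme expectile level selection

DGS choose the expectile level by taking $\lambda=\gamma/(1-\gamma)$ for an estimated tail index $\gamma$. Bellini and Di Bernardino (2017) calibrate to the normal law and pair the 99% quantile with the 99.855% expectile, a ratio $\lambda=0.145$.

Suppose that such a ratio is fixed and then applied at all high levels to an arbitrary market. Theorems 1 and 2 give the following best lower bounds for the upper limits.

| $\lambda$ | VaR | MES under (B) and (P) | MES under (B) |
|---|---|---|---|
| $1$ | 0.757 | 0.618 | 0.500 |
| $1/2$ (from $\gamma=1/3$) | 0.855 | 0.732 | 0.667 |
| $0.145$ | 0.951 | 0.886 | 0.873 |

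The bounds can also be used to choose $\lambda$. Fix $c\in(0,1)$. Among the ratios $\lambda\in(0,1]$, the guarantee $\limsup R_V\ge c$ holds for all $Y$ exactly when $\lambda\le (e/c)\log(1/c)$. The guarantee $\limsup R_M\ge c$ holds for all pairs satisfying (B) and (P) exactly when $\lambda\le(1-c)/c^2$. As $c\uparrow1$, protecting each firm's MES thus requires a tail probability $e$ times smaller than protecting the VaR.

We have not determined the best constant for comonotone pairs, nor the full set of limits when $\gamma_X>(1+1/\lambda)\gamma_Y$.

## Appendix: Proofs

### A.1 Proof of Proposition 1

The map $x\mapsto\pi(x)/x$ is a decreasing bijection of $(0,\infty)$, so $\zeta$ is well defined and increasing. The function $\log\zeta(t)-t=\log\{\pi(\zeta(t))/\lambda\}$ is nonincreasing. By (1), $\pi(\xi(t))/\xi(t)\sim\lambda e^{-t}$. These facts prove (i).

For every $x$,

$$\pi(x)=\int_0^\infty e^{-r}(q(r)-x)_+\,dr\ge e^{-s}(\mathrm{ES}(s)-x),$$

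with equality at $x=q(s)$. Taking $x=\zeta(t)$ gives (ii). The equality case reads

$$\frac{\pi(q(s))}{q(s)}=e^{-s}\frac{g(s)}{1-g(s)}.\tag{5}$$

The left side is equivalent to $\lambda e^{-\theta(s)}$, and $L(x)/(1-L(x))=\lambda e^{-x}$. This gives the first claim of (iii). The second follows by integration, because $\log\mathrm{ES}(T)\to\infty$.

For (iv), combine $\mathrm{ES}\ge q$ with the eventual bound $q(s)\le e^{(\gamma_Y+\varepsilon)s}$, where $\gamma_Y+\varepsilon<1$. ∎

### A.2 Proof of Theorem 1

**Parts (i) and (ii).** We use a tangent-line argument of the kind familiar from Carleman's inequality. Fix $\gamma\in(0,1)$ and put $b=\log\{\lambda(\gamma^{-1}-1)\}$. Then $\psi(\gamma)=-\gamma b$ and $\psi'(\gamma)=(1-\gamma)^{-1}-b$.

Proposition 1(ii) gives $\zeta(s)\ge(1-\gamma)\mathrm{ES}(s-b)$. Since $q=(1-g)\mathrm{ES}$,

$$\log R_V(s)\ge\log\frac{1-\gamma}{1-g(s)}-\int_{s-b}^sg+o(1).$$

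The first term is at least $(g-\gamma)/(1-\gamma)+(g-\gamma)^2/2$. As $g$ is bounded, the average of the integral is $b\langle g\rangle_T+o(1)$. Hence

$$\langle\log R_V\rangle_T\ge\psi(\gamma)+\psi'(\gamma)(\langle g\rangle_T-\gamma)+\tfrac12\langle(g-\gamma)^2\rangle_T+o(1).$$

For (i), take $\gamma=\gamma_*$, where $\psi'$ vanishes. The equality case follows from (3). For (ii), take $\gamma=\gamma_Y$ and note that $\langle g\rangle_T\to\gamma_Y$ by Proposition 1(iv).

**Part (iii).** By Proposition 1(i), we may work with $\zeta$ in place of $\xi$. We may then replace $Y$ by $\max(Y,1)$, which leaves $q,\zeta,g,H$ unchanged at high levels. Put

$$\ell=\log q,\qquad z=\log\zeta,\qquad P=\log(\mathrm{ES}/q)=-\log(1-g).$$

Suppose that $H\le1-\delta$ on $[s_0,\infty)$. The function $(\ell+H)(s)=\int_0^\infty e^{-r}\ell(s+r)\,dr$ is locally absolutely continuous with derivative $H$. Hence $\ell(s+r)-\ell(s)\le1+(1-\delta)r$ for $s\ge s_0$, and $0<P\le P_0:=\log(e/\delta)$ there.

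*The equality.* Assume first that $\ell$ is locally Lipschitz. Let $\Delta=\log\{\lambda(g^{-1}-1)\}$. By (5), $z(s+\Delta(s))=\ell(s)$. Define

$$J(s)=\int_s^{s+\Delta(s)}\{\ell(s)-z(t)\}\,dt\ \ge0 .$$

This function is bounded:

- If $\Delta\ge0$, Proposition 1(ii) bounds the integrand by $\log(1+\lambda e^{s-t})$, so $J\le1$.
- If $\Delta<0$, the Lipschitz property of $z$ gives $J\le\Delta^2/2$, and $\Delta\ge\log\lambda-P_0$.

Almost everywhere, $J'=z-\ell+\ell'\Delta$ and $\ell'=g-P'$. Moreover $\Delta=A'(P)$, where $A(x)=\int_0^x\log\{\lambda/(e^v-1)\}\,dv$ is bounded on $(0,P_0]$. Therefore

$$z-\ell=\psi(g)+\{J+A(P)\}',$$

and

$$\Big|\int_{s_0}^T\{z-\ell-\psi(g)\}\Big|\le C(\delta,\lambda)\quad\text{for all }T\ge s_0.\tag{6}$$

For general $\ell$, apply (6) to the law with log-quantile function $\ell_\eta(s)=\eta^{-1}\int_0^\eta\ell(s+r)\,dr$. This function is nondecreasing and locally Lipschitz. Its Hill functional is an average of shifts of $H$, so it is still at most $1-\delta$. Since $\ell\le\ell_\eta\le\ell(\cdot+\eta)$, the integrand converges boundedly and almost everywhere on $[s_0,T]$ as $\eta\downarrow0$. So (6) holds in general, which proves the equality in (iii).

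*The inequality.* Let $N=P-H=\log\mathrm{ES}-(\ell+H)$. Then $N'=g-H$, and $0<N\le P_0$ by Jensen's inequality.

The function $B(x)=-\log(1-x)-x$ is an increasing bijection from $(0,1)$ to $(0,\infty)$. With $\nu=B^{-1}(N)$, we have $H-g=B(g)-B(\nu)$. Thus $H-g$ has the sign of $\psi'(g)-\psi'(\nu)$, and

$$\psi(H)-\psi(g)-\tfrac{27}8(H-g)^2\ge\psi'(g)(H-g)\ge\psi'(\nu)(H-g)=-\{\Lambda(N)\}',$$

where $\Lambda(x)=\int_0^x\psi'(B^{-1}(v))\,dv$. The integrand has only a logarithmic singularity at zero, so $\Lambda$ is bounded on $(0,P_0]$. Averaging completes the proof. ∎

### A.3 Two lemmas

The first lemma gives the lower bounds. It limits the growth of the market when the firm's log-MES gains a fixed amount $a$ between each level $s$ and its matching level $\theta(s)$. The problem resembles the oscillation theory of delay equations, where constant and concentrated coefficients lead to the different thresholds $1/e$ and $1$ (Győri and Ladas, 1991). We use no result from that theory.

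**Lemma 1.** *Let $a>0$, and let $m$ be continuous, nondecreasing and unbounded on $[s_0,\infty)$. For $y\ge y_0:=m(s_0)$ and $s\ge s_0$, put*

$$S(y)=\min\{s\ge s_0:m(s)\ge y\},\qquad D(y)=S(y+a)-S(y),\qquad G(s)=L\big(S(m(s)+a)-s\big).$$

*(a) We have $\int_{s_0}^TG\le\Psi(0)\{1+(m(T)-y_0)/a\}$.*

*(b) If $m$ is 1-Lipschitz, then $D\ge a$ and*

$$\int_{s_0}^TG\le\Psi(a)+\frac1a\int_{y_0}^{m(T)}f(D(y))\,dy,\qquad\text{where}\quad f(t)=aL(t)+\int_a^tL .$$

*Proof.* (a) On $[S(y),S(y+a))$ we have $G(s)\le L(S(y+a)-s)$. This interval therefore contributes at most $\Psi(0)$. Sum over $y=y_0+ja\le m(T)$.

(b) The function $k(s)=s-m(s)$ is continuous and nondecreasing. In particular $D(y)=a+k(S(y+a))-k(S(y))\ge a$. We split Lebesgue measure as $ds=dm+dk$.

The substitution $s=S(y)$ gives

$$\int_{s_0}^TG\,dm=\int_{y_0}^{m(T)}L(D(y))\,dy.\tag{7}$$

For $m(s)<y\le m(s)+a$, monotonicity of $k\circ S$ gives

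$$S(m(s)+a)-s=a+k\big(S(m(s)+a)\big)-k(s)\ge a+k(S(y))-k(s).$$

As $L$ is decreasing,

$$aG(s)\le\int_{m(s)}^{m(s)+a}L\big(a+k(S(y))-k(s)\big)\,dy .$$

Integrate against $dk(s)$ on $[s_0,T]$ and exchange the integrals. The variable $y$ then ranges over $(y_0,m(T)+a]$.

For $y\ge y_0+a$, the relevant values of $s$ lie in $[S(y-a),S(y))$. On this interval the argument of $L$ decreases continuously from $D(y-a)$ to $a$, so the inner integral is at most $\int_a^{D(y-a)}L$. For $y<y_0+a$, it is at most $\Psi(a)$. Thus

$$a\int_{s_0}^TG\,dk\le a\Psi(a)+\int_{y_0}^{m(T)}\Big(\int_a^{D(y)}L\Big)\,dy .$$

Divide by $a$ and add (7). ∎

The second lemma builds a market and a firm from a prescribed correspondence between levels.

**Lemma 2.** *Let $a\ge0$, and let $m$ and $\vartheta$ be nondecreasing on $[0,\infty)$. Assume that $m$ is Lipschitz, that $\limsup m(s)/s<1$, and that*

$$\vartheta(s)\ge s,\qquad m(\vartheta(s))=m(s)+a,\qquad V(s):=\int_0^sL(\vartheta(t)-t)\,dt\to\infty .$$

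*Let $Z$ be standard exponential. There is a strictly increasing positive function $Q$ with $\log Q=V+O(1)$ such that the pair*

$$X=e^{m(Z)}(1-m'(Z)),\qquad Y=Q(Z)$$

*is integrable and satisfies $\mathrm{QMES}(1-e^{-s})=e^{m(s)}$ and $R_M\to e^{-a}$.*

*Proof.* The function $\varepsilon(s)=\lambda e^{-\vartheta(s)}(1+e^{-s})$ is strictly decreasing. Put

$$h(s)=\frac{\varepsilon(s)}{e^{-s}+\varepsilon(s)},\qquad I(s)=\exp\Big\{-\int_0^s(1-h)\Big\},\qquad Q(s)=\frac{I(s)}{e^{-s}+\varepsilon(s)} .$$

We have $h\le2/3$ and $0\le h(s)-L(\vartheta(s)-s)\le e^{-s}$. Hence

$$\log Q(s)=\int_0^sh+\log(1-h(s))=V(s)+O(1).$$

For $s<t$, bounding $\varepsilon$ below by $\varepsilon(t)$ on $[s,t]$ gives

$$\int_s^t(1-h)\le\log\frac{e^{-s}+\varepsilon(t)}{e^{-t}+\varepsilon(t)},\qquad\text{so}\qquad \frac{Q(t)}{Q(s)}\ge\frac{e^{-s}+\varepsilon(s)}{e^{-s}+\varepsilon(t)}>1 .$$

Thus $Y$ is unbounded above and has a continuous distribution function.

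Since $I'=-e^{-s}Q$ and $I(\infty)=0$, we have $\mathbb E(Y;Z>s)=I(s)$. So $Y$ is integrable and $\pi(Q(s))=\varepsilon(s)Q(s)$. The growth condition on $m$ shows that $X$ is integrable, with $\mathbb E(X;Z>s)=e^{m(s)-s}$. This gives the formula for QMES.

Now let $t\to\infty$ and put $s=-\log\mathbb P(Y>\xi(t))$. Then $s\to\infty$, $R_M(t)=e^{m(s)-m(t)}$, and $Q(s-)\le\xi(t)\le Q(s+)$. Because $\pi(x)/x$ is continuous and decreasing,

$$\varepsilon(s+)\le\pi(\xi(t))/\xi(t)\le\varepsilon(s-).$$

By (1), this yields $\vartheta(s-)-o(1)\le t\le\vartheta(s+)+o(1)$. Continuity gives $m(\vartheta(s\pm))=m(s)+a$. As $m$ is monotone and Lipschitz, $m(t)-m(s)\to a$. ∎

**Staircases.** Most of our examples have the following form. Choose $a,d>0$ and lengths $t_j\ge d$ for $j\ge0$. Set $b_0=0$ and $b_{j+1}=b_j+t_j$. Let $m(0)=0$, let $m$ rise linearly by $a$ on $[b_j,b_j+d]$, and let it stay constant on $[b_j+d,b_{j+1}]$. Put

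$$\vartheta(s)=b_{j+1}+\min(s-b_j,d),\qquad b_j\le s<b_{j+1}.$$

Then $\vartheta$ is nondecreasing, $\vartheta(s)\ge s$, and $m\circ\vartheta=m+a$. Moreover

$$V(b_{j+1})-V(b_j)=d\,L(t_j)+\int_d^{t_j}L .\tag{8}$$

When $d=a$, the variable $X$ of Lemma 2 is nonnegative and (8) equals $f(t_j)$.

### A.4 Proof of Theorem 2

**A reduction.** This step uses only $\liminf\mathrm{QMES}>0$. Write $M(s)=\mathrm{QMES}(1-e^{-s})$ and $\sigma(t)=-\log\mathbb P(Y>\xi(t))$. The function $\sigma$ is continuous and tends to infinity, and

$$R_M(t)=M(\sigma(t))/M(t),\qquad \sigma(\theta(s))=s.$$

Suppose that $R_M\le c=e^{-a}<1$ on some interval $[t_0,\infty)$, chosen so that $M$ has a positive lower bound there. Then $\sigma(t)\ne t$, so $\sigma(t)-t$ has constant sign on that interval. If the sign were positive, the iterates of $\sigma$ would stay in the interval and satisfy $M(\sigma^j(t_0))\le c^jM(t_0)\to0$. This is impossible, so the sign is negative. For $s\ge s_0$ we then have

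$$\theta(s)>s,\qquad \log M(\theta(s))\ge\log M(s)+a .$$

Let $m(s)=\max_{[s_0,s]}\log M$. Since $\theta$ is nondecreasing, $m(\theta(s))\ge m(s)+a$. So $m$ is unbounded and, in the notation of Lemma 1, $\theta(s)\ge S(m(s)+a)$. Proposition 1(iii) gives

$$\log\mathrm{ES}(T)\le(1+o(1))\int_{s_0}^TG .\tag{9}$$

Under (P), the function $e^{-s}M(s)=\mathbb E(X;Y>q(s))$ is eventually nonincreasing. In that case $m$ is 1-Lipschitz once $s_0$ is large enough.

**The lower bounds.** It suffices to bound from below every $c$ as above.

(i) Condition (B) gives $m(T)\le\log\mathrm{ES}(T)+O(1)$. Combine this with (9) and Lemma 1(a), and divide by $m(T)\to\infty$. The result is $a\le\Psi(0)$, that is, $c\ge1/(1+\lambda)$.

(ii) By (i), $a\le\log2<1$. Since $L\le\Psi$,

$$f(t)=\Psi(a)-\{\Psi(t)-aL(t)\}\le\Psi(a).$$

The argument for (i), with Lemma 1(b) in place of Lemma 1(a), now gives $a\le\Psi(a)$. This reads $1/c\le1+\lambda c$, that is, $c\ge c_M$.

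(iii) Here $m=\log\mathrm{ES}$ is strictly increasing, $dm=g\,ds$, and $D(m(s))\le\theta(s)-s$. In general,

$$\int_{y_0}^yD=\int_y^{y+a}S-\int_{y_0}^{y_0+a}S .\tag{10}$$

Taking $y=m(T)$ and using Proposition 1(iii), we obtain

$$aT-O(1)\le\int_{s_0}^T(\theta(s)-s)\,g(s)\,ds\le(1+o(1))\,T\max_xxL(x).$$

Since $xL(x)=-\psi(L(x))$, the maximum equals $w$. Hence $a\le w$, that is, $c\ge c_V$.

**Sharpness.** In (i), we have $a=-\log c<\Psi(0)$. Choose $d$ small and a common length $t_j=t>a$ large enough that $\int_d^tL\ge a$. By (8), $V\ge m-O(1)$. The pair of Lemma 2 therefore satisfies (B) and $|X|\le CY$ for some constant $C$. Dividing $X$ by $C$ does not change $R_M$.

In (ii), take $d=a=-\log c_M$ and $t_j=j+1$. Since $\Psi(a)=a$, we have $f(t_j)=a+O(e^{-j})$. Hence $V=m+O(1)$, and the pair of Lemma 2 satisfies (B) and $0\le X\le CY$. We rescale $X$ as before. All moments are finite because $m(s)=O(\sqrt s)$.

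In (iii), equality follows from (3). ∎

### A.5 Proof of Theorem 3

**The bounds in (i).** Suppose that $R_M\le c=e^{-a}<1$ eventually, and apply the reduction of Section A.4. Now $m(T)\sim\gamma_XT$, so $S(y)\sim y/\gamma_X$. By (10), the mean of $D$ over $[y_0,m(T)]$ tends to $a/\gamma_X$.

We have $f'=L\,(1-a+aL)$. Both factors decrease and the first is positive. So $f'$ decreases while it is positive, and it stays negative once it is negative. It follows that $f^*(t)=\max_{[a,t]}f$ is concave on $[a,\infty)$.

Proposition 1(iv), inequality (9), Lemma 1(b) and Jensen's inequality for $f^*$ give

$$\gamma_Y\le\frac{\gamma_X}a\,f^*(a/\gamma_X)=\gamma_X\Phi(c).$$

The last equality holds because $f(ar)/a$ is the expression in braces in (4). Thus $c\ge\underline c$.

Suppose next that $R_M\ge c>1$ eventually. Again $\sigma(t)-t$ eventually has constant sign, and both signs are impossible:

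- If it is positive, then $\theta(s)<s$, so $\liminf g\ge L(0)=p(1)>\gamma_Y$. This contradicts Proposition 1(iv).
- If it is negative, then $\theta(s)>s$ and $M(\theta(s))\le M(s)/c$. Iterating contradicts $M\to\infty$.

Hence $\liminf R_M\le1$.

**Limits below one.** Let $c=e^{-a}\in(0,1)$. Suppose that some $r\in[1,1/\gamma_X]$ satisfies

$$f(ar)/a=\gamma_Y/\gamma_X.\tag{11}$$

Take the staircase with $d=a$ and $t_j=ar$, except that $t_j=ar+2ia(\gamma_X^{-1}-r)$ when $j=i^2$. As $f$ is bounded,

$$b_n\sim an/\gamma_X,\qquad m(b_n)=an,\qquad V(b_n)\sim nf(ar)\sim\gamma_Yb_n .$$

Lemma 2 gives a pair with $X\ge0$, the required exponents, and $R_M\to c$.

For $c=\underline c$, a maximiser in (4) solves (11). This completes (i).

Under the condition in (ii), every $c\in[\underline c,1)$ satisfies

$$f(a)/a=p(c)<p(1)\le\gamma_Y/\gamma_X\le\Phi(c).$$

So (11) has a solution by the intermediate value theorem.

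**The limit one.** Let $\beta=\gamma_Y/p(1)\in(0,1)$. Cut $[0,\infty)$ into consecutive blocks of lengths $1,2,3,\ldots$. On the first fraction $\beta$ of each block, let $\vartheta(s)=s$ and $m'=\gamma_X/\beta$. This slope is at most one by the condition in (ii). On the rest of the block, keep $m$ constant and let $\vartheta$ equal the right endpoint of the block.

A block of length $j$ adds $\gamma_Xj$ to $m$ and $\gamma_Yj+O(1)$ to $V$. Lemma 2 with $a=0$ gives a pair in the class with $R_M\to1$. This completes (ii).

**Part (iii).** Put $r=1/\gamma_X$ and define $a_0>0$ by $L(ra_0)=\gamma_Y$. The second limit in (3) equals $e^{-a_0}$. For $0<\eta<ra_0/2$, let $a$ solve

$$\frac12\int_0^2L\big(ra-2\eta\sin(\pi u)\big)\,du=\gamma_Y ,$$

where $\pi$ now denotes the usual constant. The function $L$ is decreasing and strictly convex on $(0,\infty)$, so $a_0<a<a_0+2\eta/r$.

For small $\eta$, the function $S(y)=ry+\eta\sin(\pi y/a)$ is strictly increasing. Take $m=S^{-1}$ and $\vartheta=S(m+a)$. Then $m(s)=\gamma_Xs+O(1)$ and

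$$V(S(y))=\int_0^yL\big(ra-2\eta\sin(\pi v/a)\big)\Big(r+\frac{\eta\pi}a\cos(\pi v/a)\Big)dv=r\gamma_Yy+O(1),$$

because the cosine term integrates to zero over each period. Lemma 2 gives a pair with the required exponents and $R_M\to e^{-a}<e^{-a_0}$.

As $\eta\downarrow0$, $m'\to\gamma_X$ and $m''\to0$ uniformly. For small $\eta$, the function $e^m(1-m')$ is therefore positive, and so is its derivative $e^m\{m'(1-m')-m''\}$. Both $X$ and $Y$ are then strictly increasing functions of $Z$. ∎
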